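# How Often Can an Adversarial Attack Change the Gates of a ReLU Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2022) gave an analytic solution for the infinite-step gradient attack on a ReLU network, assuming that the gating states stay fixed. The natural improvement is to restart their solution at every gate change. We determine how many restarts can be needed. A network with $N$ gates has at most $3^N$ gating patterns, yet we construct a network with one hidden layer on which a single attack changes the pattern $2^{\Omega(N^2)}$ times. With $n\le N/2$ inputs, the worst case for one hidden layer is $(N/n)^{\Theta(n^2)}$. For deep networks with skip connections it is $2^{(1+o(1))nN}$, as $n$ and $N/n$ grow. The one-hidden-layer examples fill an open set of weights and samples, and they apply to arbitrarily weak attacks. The proof also shows that one hidden layer of linear size can emulate the attack on any deep ReLU network.

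## 1 Introduction

Adversarial training fits a network to examples produced by multi-step gradient attacks [2]. To explain its difficulty, Cheng et al. [1] let the step size tend to zero and derived a formula for the resulting perturbation. Their Assumption 1 freezes the gating states, whose changes they regard as too erratic to analyze. In binary classification, the frozen attack moves along one ray.

Without this assumption, one can follow a ray until a gate changes, recompute the direction, and continue. The length of this extended solution is the number of gate changes. One might expect the number of linear regions to bound it, because the loss only increases and the network is affine on each region. This expectation is false, and we obtain three conclusions.

(1) With $N$ gates, the largest number of gate changes is $2^{\Theta(N^2)}$. One hidden layer attains this order.

(2) If an architecture with $n$ inputs admits $P$ gating patterns, there are at most $(3P)^n$ changes. For deep networks, the exponent $n$ cannot be lowered below $n-1$.

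(3) A small attack radius, a small Lipschitz constant and generic weights do not prevent this behavior.

Our contributions are two constructions. The first is a counter whose digits all share one subnetwork. The second reduces any network to one hidden layer while approximately preserving its attack paths. A short counting argument shows that the resulting bounds are essentially optimal.

## 2 Related work

Montúfar et al. [3] and Telgarsky [4] obtained exponentially many linear regions by composing sawtooth functions, which we also use. Raghu et al. [5] and Hanin and Rolnick [6] counted gate changes along prescribed curves. Gaines and Bi [7] bounded how many regions must be crossed to connect two regions. Here the curve is generated by the network's own gradient.

Exponentially long optimization paths are known for the simplex method [8] and for regularization paths [9, 10]. For example, a Lasso path with $N$ variables can have $(3^N+1)/2$ segments [10]. Šíma and Orponen [11] embedded a binary counter in a symmetric Hopfield network, and we borrow their idea of powering each digit from a larger energy scale. All these bounds are $2^{O(N)}$ in the number of constraints, variables or neurons. We know of no earlier lower bound for ReLU gradient paths that exceeds the number of patterns.

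The closest precedent for our depth reduction is the Backpropagation Lemma of Fearnley et al. [12]. It encodes a circuit in the KKT points of a quadratic program, using graded penalty weights that go back to Krentel [13]. We use the same grading, but our penalties must be sums of ReLUs. Piecewise linear penalties can create spurious stationary points [14], and a new gadget is needed to remove them. Treating back-propagation as a set-valued field follows Bolte and Pauwels [15], and our limit arguments are standard for differential inclusions [16].

## 3 Counting gate changes in adversarial attacks

Write $t_+=\max(t,0)$. A *ReLU network* with $n$ inputs and $N$ gates computes $y_j=(h_j)_+$ for $j=1,\dots,N$, where $h_j$ is affine in $(x,y_1,\dots,y_{j-1})$. Its logit $z$ is affine in $(x,y)$, so skip connections are allowed. In a *one-hidden-layer network*, each $h_j$ depends only on $x$, and $z$ depends only on $y$.

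We consider binary classification with label $+1$ and put $F=-z$. The loss is $L=\log(1+e^F)$. The $m$-step attack of strength $\beta$ is

$$x^{(i+1)}=x^{(i)}+\tfrac{\beta}{m}\,\kappa_i\,g_i, \tag{1}$$

where $g_i$ is the back-propagated gradient of $F$ at $x^{(i)}$. The plain attack has $\kappa_i=\operatorname{sigmoid}(F(x^{(i)}))$, and the $\ell_2$ attack has $\kappa_i=1/\|g_i\|$.

Let $DF(x)$ be the convex hull of all back-propagated gradients at $x$, where a gate with $h_j=0$ may take any slope in $[0,1]$. An **attack path** is a Lipschitz curve satisfying

$$\dot x(t)\in DF(x(t))\quad\text{for almost every }t. \tag{2}$$

Up to a change of speed, limits of (1) as $m\to\infty$ are attack paths (Appendix A). Our lower bounds hold for *every* attack path from the constructed sample, so they do not depend on tie-breaking.

### 3.1 The worst-case number of gate changes

The *gating pattern* at $x$ is $(\operatorname{sign}h_j)_j\in\{-,0,+\}^N$. The value $0$ is needed because a path can slide along a boundary. The number of *gate changes* is the number of maximal time intervals of constant pattern, minus one. A coordinate *reverses $K$ times* if its increments between some times $t_0<\dots<t_{K+1}$ are nonzero and alternate in sign.

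**Lemma 1.** *For each pattern $\pi$ there is a vector $v_\pi$ with the following property. At almost every time when an attack path has pattern $\pi$, it satisfies $\dot x=v_\pi$ and $\frac{d}{dt}F=\|\dot x\|^2$. In particular, $K$ reversals force at least $K$ gate changes.*

Let $K(n,N)$ be the largest number of gate changes over all attack paths of networks with $n$ inputs and $N$ gates. Let $K_1(n,N)$ be the same quantity for one hidden layer.

**Theorem 1 (Number of gate changes).**

*(a) For $N\ge 2n$,*

$$\lfloor N/n\rfloor^{\lfloor n/50\rfloor^2}\le K_1(n,N)\le 3^n(2eN/n)^{n^2},$$

*and $K_1(n,N)=(N/n)^{\Theta(n^2)}$.*

*(b) For $n\ge3$ and $N\ge7n$,*

$$2^{(n-1)(N-7n)}\le K(n,N)\le 3^n\,2^{nN}(eN/n)^{n^2}.$$

*(c) Both $\sup_n K_1(n,N)$ and $\sup_n K(n,N)$ are $2^{\Theta(N^2)}$.*

All proofs are in the appendices. Theorem 1 yields two conclusions.

**(C. 1)** One attack can leave and re-enter the same gating pattern $2^{\Omega(N^2)}$ times, since there are only $3^N$ patterns.

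**(C. 2)** For deep networks the leading constant is sharp: $\log_2K(n,N)=(1+o(1))\,nN$ as $n\to\infty$ and $N/n\to\infty$. Three inputs already allow $\Omega(4^N)$ changes.

### 3.2 Constructing the worst case

It is convenient to allow more general activations. A *circuit* is defined like a ReLU network, but with *units* $y_j=\phi_j(h_j)$, where each $\phi_j$ is convex and piecewise linear. At a kink, back-propagation may use any slope in the smallest interval containing $0$ and both one-sided derivatives. This defines $DF$ and attack paths for circuits. For $t_+$ and $|t|$, the interval is the usual subdifferential.

A convex unit is an affine function plus a positive combination of ReLUs, one per kink. Thus a circuit with $N$ kinks gives a ReLU network with $N$ gates, and every attack path of that network is an attack path of the circuit.

**Theorem 2 (A counter with one shared sawtooth).** *Let $d\ge1$, $w\ge2$ and $r\ge d+4$ be integers, and put $q=w^{r-d-3}$. There is a circuit with $d+2$ inputs, $6d+3+2r$ units and $6d+3+(w-1)r$ kinks, together with a sample, such that every attack path from that sample has the following properties on $[0,1]$.*

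1. *A fixed coordinate rises to one fixed level and falls to another at least $q^d$ times.*
2. *The corresponding ReLU network changes its gating pattern at least $q^{d+1}$ times.*

The circuit behaves like an odometer with $d+1$ dials. While one dial runs down, it drives a sawtooth that rewinds the next dial $q$ times. Giving each dial its own sawtooth would yield only $2^{O(N)}$ changes. The gain comes from using one sawtooth for all dials. A single extra gate per dial prevents the large rewinding forces from back-propagating into the weaker dials.

**Theorem 3 (One hidden layer emulates any attack).** *Let $F$ be a circuit with $n$ inputs, $J$ units and $N$ kinks. Fix a sample $x^0$ and $T,\epsilon>0$. There is a one-hidden-layer network with $n+2J$ inputs and $2N+3J+1$ gates with the following property. On $[0,T]$, the first $n$ coordinates of each of its attack paths from $(x^0,0)$ stay within $\epsilon$ of some attack path of $F$ from $x^0$.*

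For a ReLU network, the emulation uses $5N+1$ gates. Each unit receives one coordinate that stores its value and one that supplies a small amount of slack. The slack shifts two opposing kinks against each other, in the direction that lets the path pass.

**Corollary 1 (Weak attacks with finitely many steps).** *Let $n\ge50$, $N\ge2n$ and $\beta,\epsilon>0$. There are an integer $m_0$ and a nonempty open set of weights and samples, for 1-Lipschitz one-hidden-layer networks with $n$ inputs and $N$ gates, on which the following holds. For every $m\ge m_0$, both the plain attack and the $\ell_2$ attack reverse a fixed coordinate at least $\lfloor N/n\rfloor^{\lfloor n/50\rfloor^2}$ times. They do so before succeeding and before leaving the $\epsilon$-ball.*

**(C. 3)** The lower bound requires neither exact coincidences among the weights nor the infinite-step limit.

## 4 Consequences for previous findings

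- **The analytic solution.** With fixed gates and a sigmoid output, the input Hessian has rank at most one, and Theorem 2 of [1] describes motion along a ray. Any exact extension by straight pieces needs $2^{\Omega(N^2)}$ pieces in the worst case, because each reversal starts a new piece. Theorem 1 shows that $2^{O(N^2)}$ pieces always suffice.

- **The fixed-gate assumption.** Cheng et al. study weak attacks and support their assumption with experiments on trained networks. Our examples do not contradict those experiments. They show that a proof of the assumption must use more than the attack strength, the radius, the Lipschitz constant and genericity.

- **The effect on training.** In the derivation of Theorems 3 and 4 of [1], the attack multiplies the gradient at a hidden layer by a positive factor. For a hidden layer $h=W^Tx+b$, we have $\partial L/\partial x=W\,\partial L/\partial b$. Each reversal is therefore a sign change of the training gradient along one fixed direction in bias space. In Corollary 1 with $n=\lfloor N/2\rfloor$, this sign changes $2^{\Omega(N^2)}$ times as the attack is lengthened.

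## 5 Conclusion and discussion

The attack path of a ReLU network can have far more pieces than the network itself, and we have determined the order of the exponent. For deep networks with fixed $n\ge 3$, the coefficient of $N$ in that exponent lies between $n-1$ and $n$. Its exact value remains open.

These are worst-case results, with weights of widely different magnitudes. We do not quantify the weights in Theorem 3, or the open set and $m_0$ in Corollary 1. We do not treat sign-based $\ell_\infty$ attacks, and the upper bounds concern binary classification only.

## A Proof of Lemma 1, and limits of attacks

*Proof of Lemma 1.* By induction over the gates, the set $C_\pi$ of inputs with pattern $\pi$ is a relatively open convex polyhedron, on which all $h_j$ and $F$ are affine. Write $F=\ell_\pi$ on $C_\pi$, where $\ell_\pi$ is affine on $\mathbb R^n$ and its gradient $v_\pi$ is parallel to $C_\pi$.

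Replacing each gate by multiplication with an admissible slope gives an affine function that agrees with $F$ on $C_\pi$. Hence, for $x\in C_\pi$, every element of $DF(x)$ has orthogonal projection $v_\pi$ onto the directions of $C_\pi$.

Almost every time is a point of differentiability of $x$ and $F\circ x$, and is a limit of other times with the same pattern. At such a time $\dot x$ is parallel to $C_\pi$. Therefore $\dot x=v_\pi$ and $\frac d{dt}F=\|v_\pi\|^2$. ∎

**Lemma 2.** *Let $F$ be a circuit, and let uniformly Lipschitz curves $x_k$ converge uniformly to $x$ on $[0,T]$. Suppose that, for almost every $t$, all limit points of $\dot x_k(t)$ lie in $DF(x(t))$. Then $x$ is an attack path.*

*Proof.* For every vector $v$, the reverse Fatou lemma gives

$$\langle v,x(t_2)-x(t_1)\rangle\le\int_{t_1}^{t_2}\max_{g\in DF(x(t))}\langle v,g\rangle\,dt .$$

Differentiate this for a countable dense set of $v$. Since $DF(x(t))$ is compact and convex, (2) follows. ∎

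To apply Lemma 2 to (1), traverse step $i$ with velocity $g_i$ for a time $\beta\kappa_i/m$. Suppose these durations tend to zero uniformly. A gate with $h_j(x(t))\ne0$ eventually has the same state on the approximating polygons, so the hypothesis of Lemma 2 holds. This remains true when the weights and samples also vary and converge.

## B Proof of Theorem 1

**Upper bounds.** We use the standard bound that $P$ affine functions on $\mathbb R^k$ have at most

$$\sum_{i\le k}2^i\binom Pi\le(2P+1)^k \tag{3}$$

sign vectors.

Suppose the network has $P$ patterns. Define the *type* of $x$ to be its pattern together with the signs of $F(x)-\ell_\pi(x)$ for all $\pi$. The points of one type form a convex set.

We claim that an attack path occupies each type during a single time interval. Let $x(t_1)$ and $x(t_2)$ have the same type. Among the patterns met during $[t_1,t_2]$, choose $\pi$ with $\|v_\pi\|$ smallest, and put $u(t)=(F-\ell_\pi)(x(t))$. By Lemma 1, almost everywhere on this interval,

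$$\dot u=\langle\dot x-v_\pi,\dot x\rangle=\tfrac12\big(\|\dot x\|^2-\|v_\pi\|^2+\|\dot x-v_\pi\|^2\big)\ge\tfrac12\|\dot x-v_\pi\|^2 .$$

Thus $u$ is nondecreasing, and it vanishes when $\pi$ is met. Since $u(t_1)$ and $u(t_2)$ have the same sign, both are zero. Hence $\dot x=v_\pi$ almost everywhere, and the path is a straight segment. Convexity proves the claim.

Full-dimensional sets $C_\pi$ are open. So, of two consecutive patterns on the path, at least one has dimension below $n$. By (3), such patterns contain at most $P(2P+1)^{n-1}$ types in total. The number of gate changes is therefore at most

$$2P(2P+1)^{n-1}\le(3P)^n. \tag{4}$$

For one hidden layer, the sum in (3) gives $P\le(2eN/n)^n$. This proves the upper bound in (a).

In a general network, the first gate splits a relatively open convex set into at most two sets of the same dimension and one of lower dimension. The largest number of patterns thus satisfies $P(n,N)\le2P(n,N-1)+P(n-1,N-1)$. By induction,

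$$P(n,N)\le2^N\sum_{i\le n}\binom Ni\le2^N(eN/n)^n\qquad(N\ge n).$$

This proves the upper bound in (b).

Finally, the network reads its input through at most $N+1$ vectors, and the path moves within their span. We may therefore use (4) with $n\le N+1$ and $P\le3^N$. This gives the bound $3^{(N+1)^2}$ in (c).

**Lower bounds.** These use Theorems 2 and 3, which are proved below. Unused inputs and gates can always be added.

For (b), apply Theorem 2 with $d=n-2$, $w=2$ and $r=N-6d-3$. Then $q=2^{N-7n+8}$, and there are at least $q^{n-1}$ changes.

For (a) with $n\ge50$, take $d=\lfloor n/50\rfloor$, $w=\lfloor N/n\rfloor$ and $r=2d+3$. Then $q^d=w^{d^2}$, and the circuit has $J=10d+9$ units. Apply Theorem 3 with $T=1$ and with $\epsilon$ small relative to the oscillation in Theorem 2. The resulting network has $21d+20<n$ inputs and

$$38d+28+w(4d+6)\le43wd\le N$$

gates. Each of its attack paths from the sample reverses a coordinate at least $w^{d^2}$ times, so Lemma 1 applies.

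For $n<50$, the function $F=\sum_{j=1}^N(x_1-j)_+$, started at $x_1=3/2$, gives at least $N$ changes. This completes (a). Taking $n=\lfloor N/2\rfloor$ in (a) gives (c). ∎

## C Proof of Theorem 2

### C.1 The circuit

Put $M=w^r$ and $\omega=800M$. Let $Z(u)=\operatorname{dist}(wu,2\mathbb Z)$ on $[0,1]$, extended affinely beyond both ends. It is a difference of two convex units with $w-1$ kinks in total. Define $S=16Z^{\circ r}-8$, using the $r$-fold composition. On $[0,1]$, $S$ is a triangle wave between $-8$ and $8$, with period $2/M$ and slopes $\pm16M$.

The inputs are $\xi_0,\dots,\xi_d,c$. For a constant $0<\rho\le1/2000$ chosen below, define

$$p_k=(a_k,b_k)=(\rho^{-k}\xi_k,\ \rho^{-k}c-4\rho),\qquad 0\le k\le d.$$

We use one concave and one convex function of the plane:

$$U(a,b)=-|a|-3b_+,\qquad G(a,b)=6|a-1|+40(a-b)_+ .$$

The shared signal $s$ is computed by

$$u_{d+1}=0,\qquad u_k=\Big(4a_k-4(b_k)_+-1-\tfrac12u_{k+1}\Big)_+,\qquad s=S(u_0).$$

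The output is

$$F=\sum_{k=0}^d(\omega\rho^2)^kV_k,\qquad V_0=U(p_0),\qquad V_k=U(p_k)+\big(s-G(p_k)\big)_+\quad(k\ge1).$$

Level $0$ uses three units and every other level uses six, each with one kink. The sawtooth adds $2r$ units and $(w-1)r$ kinks. The sample has $\xi_0=1/2$ and all other inputs zero.

### C.2 Equations of motion

Back-propagation gives

$$\omega^{-k}\dot a_k=\sum_j(\omega\rho^2)^{j-k}\,\partial_{a_k}V_j,\qquad \omega^{-k}\dot b_k=\sum_{i,j}(\omega\rho)^{j-k}\rho^{j-i}\,\partial_{b_i}V_j. \tag{5}$$

The partial derivatives here are bounded independently of $\rho$. Each estimate below places the velocity in a convex set depending only on the current point. It therefore also holds for convex combinations of back-propagated gradients.

For small $\rho$, (5) gives $\dot a_0\in[-1.1,-0.9]$ while $a_0>0$. We work on the interval $I_0\subset[0,1]$ during which $a_0$ falls from $1/2$ to $3/8$. There $u_0\in[0,1]$, and so $s\le8$.

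The following dichotomy, for $j\ge1$, is what allows the sawtooth to be shared.

- If $G(p_j)>8$, the gate $(s-G(p_j))_+$ is strictly off. Then $V_j$ sends no gradient through $s$.
- If $G(p_j)\le8$, then $a_j-(b_j)_+\le a_j-b_j\le1/5$, so the gate $u_j$ is strictly off. Then no gradient passes from $s$ to $p_j,\dots,p_d$.

In both cases, $V_j$ has zero derivative in $p_i$ for $i>j$, and its derivative in $p_j$ can be computed with $s$ held constant. In (5), every term with $j\ge k$ is therefore $O(\rho)$, except the derivative of $V_k$ in $p_k$. Terms with $j<k$ affect only $b_k$. Fix $\rho$ small enough that

$$\omega^{-k}\dot p_k=g_U-\theta g_G+\zeta-(0,\nu),\qquad\|\zeta\|_\infty\le0.1. \tag{6}$$

Here $g_U$ is a supergradient of $U$ at $p_k$, $g_G$ is a subgradient of $G$ at $p_k$, and $-\nu$ is the contribution of the levels $j<k$. The number $\theta\in[0,1]$ equals $1$ if $s>G(p_k)$ and $0$ if $s<G(p_k)$. For $k=0$, we have $\theta=\nu=0$.

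Throughout $I_0$,

$$|a_k|\le3,\qquad b_k\ge-4\rho. \tag{7}$$

Indeed, if $|a_k|>7/3$, then $G(p_k)>8$, and (6) decreases $|a_k|$. If $c<0$, then $c$ enters $F$ only through $G$, which is nonincreasing in $b$, so $\dot c\ge0$. Hence $c$ stays nonnegative.

### C.3 Windows

A *$k$-window* is a subinterval of $I_0$ during which $a_k$ falls from $1/2$ to $3/8$, while

$$a_j\in[3/8,1/2]\quad\text{and}\quad b_j\le0\qquad\text{for all }j\le k.$$

The interval $I_0$ is a $0$-window, because (6) prevents $b_0$ from becoming positive.

Fix a $k$-window. For $j\le k$ we have $G(p_j)\ge15$, so $-\dot a_j\in[0.9,1.1]\,\omega^j$. In particular, the window lasts at least $\omega^{-k}/9$. Define

$$\bar u=\sum_{j\le k}(-\tfrac12)^j(4a_j-1),\qquad\bar s=S(\bar u).$$

Since each $4a_j-1$ lies in $[1/2,1]$, the number $\bar u$ lies in $[0,1]$, and it equals $u_0$ whenever $u_{k+1}=0$. The term $j=k$ dominates its derivative. Thus $\bar u$ is strictly monotone, with speed in $[3,5]\,(\omega/2)^k$, and

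$$\bar u\text{ sweeps an interval of length at least }2^{-k}/3. \tag{8}$$

Now suppose $k<d$. By (8), the number of complete descents of $\bar s$ from $8$ to $-8$ is at least

$$\frac{M}{6\cdot2^k}-2\ge\frac83\,q-2\ge q .$$

**Lemma 3.** *Each such descent contains a time with $p_{k+1}=(1,1)$, followed by a $(k+1)$-window.*

*Proof.* Write $p=(a,b)=p_{k+1}$, and measure time in units of $\omega^{-(k+1)}$. Then $\dot p$ is the right side of (6), and $\bar s$ falls at rate at most $80M/\omega=1/10$.

In the rule for $\theta$ we may replace $s$ by $\bar s$. If $G(p)\le8$, the two are equal by the dichotomy. Otherwise both give $\theta=0$.

The condition $b_k\le0$ means $b\le4-4\rho$. The levels $j\le k$ act on $c$ only through the terms $-3(b_j)_+$, and only when $b_j=0$. Hence $\nu\ge0$, and $\nu=0$ unless $b>3$. By (7), $\|p\|\le5$.

*Step 1: $G(p)$ drops below $7$.* Suppose $G(p)\ge7$. Since $G(0)=6$, we have $\|p\|_1\ge1/46\ge40\rho$. By homogeneity of $U$ and (7),

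$$\langle p,g_U\rangle=U(p)\le-\|p\|_1+4\rho\le-0.9\|p\|_1 .$$

Convexity gives $\langle p,g_G\rangle\ge G(p)-G(0)>0$. Also $\nu b\ge0$ and $\langle p,\zeta\rangle\le0.1\|p\|_1$. Thus $\frac d{dt}\|p\|\le-0.8$, and so $G(p)<7$ within time $6.25$.

*Step 2: $G(p)$ drops to $0$.* Suppose $0<G(p)<\bar s$, so that $\theta=1$. Either $a>b$ and the second component of $g_G$ is $-40$, or $a\ne1$ and its components sum to $\pm6$. In both cases $\|g_G\|\ge6/\sqrt2$, whereas $\|g_U+\zeta\|\le3.3$. If $\nu\ne0$, then $b>3\ge a$, and the second component of $g_G$ vanishes. The chain rule for convex functions gives

$$\tfrac d{dt}G(p)=\langle g_G,g_U+\zeta\rangle-\|g_G\|^2\le-3 .$$

The signal $\bar s$ stays at least $7$ for time $10>6.25+7/3$. So $G(p)$ reaches $0$ during that time. It then stays $0$ until $\bar s$ reaches $0$.

*Step 3: $p$ settles at $(1,1)$.* While $G(p)=0$, we have $a=1\le b\le 4$. If $b>1$, then $\dot b\le-2.9$. The signal needs time at least $70$ to fall from $7$ to $0$. Hence $p=(1,1)$ when $\bar s=0$.

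*Step 4: the dial runs.* For at least the next $80$ time units, $\bar s<0\le G(p)$, so $\theta=0$. Then $\dot b\le-2.9$ while $b>0$, and $-\dot a\in[0.9,1.1]$ while $a>0$. Thus $b\le0$ from time $1/2.9$ onward. The coordinate $a$ reaches $1/2$ no earlier than time $0.5/1.1>1/2.9$, and it reaches $3/8$ before time $1$. This gives a $(k+1)$-window. ∎

### C.4 Counting

By Lemma 3 and induction, there are at least $q^d$ disjoint $d$-windows. Each lies in its own descent, is preceded there by a time with $a_d=1$, and ends with $a_d=3/8$. This proves property 1 for the coordinate $\xi_d$.

In a $d$-window we have $u_0=\bar u$. By (8), $u_0$ passes at least $M/(3\cdot2^d)-1\ge q$ multiples of $1/M$. At each of them the slope of $S$ changes, so the gating pattern changes. This proves property 2. ∎

## D Proof of Theorem 3

### D.1 The network

Let the circuit have pre-activations $h_j(x,y)$ and affine output $\Phi(x,y)$. Write $\phi_j=\max_i\ell_{ji}$, with one affine function for each linear piece. For $0<\gamma\le1$, define

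$$Q_j(h,y,\eta)=\phi_j(h-\eta+\gamma\eta)-y-2\sum_i\big(\ell_{ji}(h-\eta)-y\big)_+-C\big[(\eta-\gamma)_++(-\eta-\gamma)_+\big].$$

Treat $y,\eta\in\mathbb R^J$ as free variables, and put

$$\tilde F_\gamma=\Phi(x,y)+\sum_j\Lambda_jQ_j\big(h_j(x,y),y_j,\eta_j\big).$$

The input of the new network is $(x,\gamma y,\gamma\eta)$. A unit with $k$ kinks contributes $2k+3$ gates. The remaining affine term takes one more gate, with a bias large enough to keep it on wherever the path can reach in time $T$. This gives $2N+3J+1$ gates in one hidden layer.

For one hidden layer, the back-propagated gradients already form a convex set. Hence, almost everywhere, an attack path satisfies $\dot x=g_x$, $\dot y=\gamma^{-2}g_y$ and $\dot\eta=\gamma^{-2}g_\eta$, where

$$g_x=\nabla_x\Phi+\sum_jf_j\nabla_xh_j,\qquad\lambda_j=\partial_{y_j}\Phi+\sum_{k>j}f_k\,\partial_{y_j}h_k, \tag{9}$$

$$f_j=\Lambda_j\Big(\theta_j-\sum_i\mu_{ji}\ell'_{ji}\Big),\qquad g_{y_j}=\lambda_j+\Lambda_j(B_j-1),\qquad g_{\eta_j}=-f_j+\gamma\Lambda_j\theta_j-\nu_j. \tag{10}$$

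The symbols record the chosen slopes:

- $\theta_j\in\partial\phi_j(h_j-\eta_j+\gamma\eta_j)$.
- $\mu_{ji}\in[0,2]$ is twice the slope of the gate containing $\ell_{ji}$, and $B_j=\sum_i\mu_{ji}$.
- $\nu_j$ comes from the last two gates. It satisfies $\nu_j\eta_j\ge0$, vanishes if $|\eta_j|<\gamma$, and has magnitude $\Lambda_jC$ if $|\eta_j|>\gamma$.

The ratio $|f_j|/\Lambda_j$ is bounded in terms of $\phi_j$ alone. We can therefore choose positive $\Lambda_J,\dots,\Lambda_1$, in this order, so that $|\lambda_j|\le\Lambda_j/2$ always holds. Choose $C$ so large that $g_{\eta_j}$ points toward $0$ whenever $|\eta_j|>\gamma$. None of these constants depends on $\gamma$.

### D.2 The auxiliary gradients vanish

The choice of $C$ keeps $|\eta_j|\le\gamma$. If $y_j>\phi_j(h_j-\eta_j)$, then $B_j=0$. If $y_j<\phi_j(h_j-\eta_j)$, then $B_j\ge2$. Consequently,

$$y_j\ne\phi_j(h_j-\eta_j)\ \Longrightarrow\ g_{y_j}\text{ points toward }\phi_j(h_j-\eta_j)\text{ and }|g_{y_j}|\ge\Lambda_j/2. \tag{11}$$

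The speed of $x$ is bounded independently of $\gamma$. By (11) and induction on $j$, all $h_j$ and $y_j$ are bounded on $[0,T]$ independently of $\gamma$. The same then holds for $\tilde F_\gamma$ along the path. Lemma 1 gives

$$\int_0^T\big(\|g_y\|^2+\|g_\eta\|^2\big)\,dt\le\gamma^2\int_0^T\tfrac d{dt}\tilde F_\gamma\,dt=O(\gamma^2). \tag{12}$$

### D.3 The limit is an attack path

Suppose the conclusion fails for a sequence of paths with $\gamma\to0$. By Arzelà–Ascoli and (12), we may pass to a subsequence whose $x$-components converge uniformly to a curve $x^*$, and along which $g_y,g_\eta\to0$ almost everywhere.

Fix a time $t$ at which this convergence holds and all the paths satisfy (9)–(10). For small $\gamma$, (11) forces $y_j=\phi_j(h_j-\eta_j)$. Since $|\eta_j|\le\gamma$, induction shows that $h_j$ converges to the circuit's true pre-activation $h_j^*$ at $x^*(t)$.

Only pieces attaining the maximum can now have $\mu_{ji}\ne0$. Hence

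$$\sum_i\mu_{ji}\ell'_{ji}=B_j\sigma_j\qquad\text{for some }\sigma_j\in\partial\phi_j(h_j-\eta_j).$$

The subgradients $\theta_j$ and $\sigma_j$ are taken at points that differ by $\gamma\eta_j$. Convexity gives $(\theta_j-\sigma_j)\eta_j\ge0$, and therefore

$$(\theta_j-\sigma_j)\,\nu_j\ge0. \tag{13}$$

Consider any limit point of $g_x$ at time $t$. Pass to a further subsequence along which all the bounded quantities above converge, and keep the same names for their limits. Then $\theta_j,\sigma_j\in\partial\phi_j(h_j^*)$, and (10) becomes

$$f_j-\lambda_j\sigma_j=\Lambda_j(\theta_j-\sigma_j),\qquad f_j=-\nu_j .$$

If $h_j^*$ is not a kink, the first identity gives $f_j=\phi_j'(h_j^*)\lambda_j$. If it is a kink, (13) gives $f_j(f_j-\lambda_j\sigma_j)\le0$, so $f_j$ lies between $0$ and $\lambda_j\sigma_j$.

In both cases $f_j=\tau_j\lambda_j$ for a slope $\tau_j$ that is admissible at $h_j^*$. With these identities, (9) is exactly back-propagation in the original circuit. So every limit point of $g_x$ lies in $DF(x^*(t))$. By Lemma 2, $x^*$ is an attack path of $F$ from $x^0$, which contradicts the choice of the sequence. ∎

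## E Proof of Corollary 1

Take the one-hidden-layer network from the proof of Theorem 1(a). It has a spare input, which we add to its affine term with coefficient $1$. This leaves the motion of the other coordinates unchanged, and bounds all gradient norms away from zero on the reachable region.

Let $A$ exceed the norm of every back-propagated gradient, for all choices of gating states. Replace $F(x)$ by $F(Rx)/(RA)$, divide the sample by $R$, and shift the output so that $F=-1$ at the sample. All gradient norms are now below $1$, and this persists under small changes of the weights. The reversals occur within time $T=A/R$. Choose $R$ so large that $T<\min(\beta/9,\epsilon/2,1/4)$.

For nearby weights and samples, parametrize (1) as in Appendix A. Up to time $T$, the polygon stays in the $\epsilon$-ball and satisfies $-2<F<0$. Thus the attack has not succeeded, and $\kappa_i\ge1/9$ for both attacks. In particular, the $m$ steps cover the whole interval $[0,T]$. The factors $\kappa_i$ are also uniformly bounded above.

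If the corollary failed, there would be weights and samples converging to ours, with step numbers tending to infinity, whose polygons have too few reversals on $[0,T]$. By Arzelà–Ascoli and Lemma 2, a subsequence converges uniformly to an attack path of our network. That path has the required reversals. They are defined by finitely many strict inequalities, so all sufficiently close polygons have them too. This is a contradiction. ∎
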